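# Improving Random Projections for All Pairs: The Variance Ratios 2/3 and 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hastie and Church showed that marginal norms halve the asymptotic variance of a Gaussian random projection for two orthogonal vectors of equal length. For nearly identical vectors the norms can be almost useless. We ask how many margins it takes to improve *every* pair among $n$ arbitrary points. A margin is an exactly stored linear function of the Gram matrix, and it may be chosen after seeing the data.

For each fixed $\delta>0$, an average of $\mathrm{polylog}(n)$ margins per point reduces the Cramér–Rao variance of every squared distance to at most $2/3+\delta$ of its margin-free value. In the worst case, $\exp((\log n)^{o(1)})$ margins per point cannot go asymptotically below $2/3$. For $\delta<1/16$, the number needed to reach $1/2+\delta$ is $\exp((\log n)^{1/2+o(1)})$ per point, and $o(n)$ per point cannot go asymptotically below $1/2$. Both upper bounds can be realized with far fewer than $n$ projections, by an estimator that we do not claim is fast.

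## 1 Introduction

Random projections [1, 2] replace a data matrix $A\in\mathbb R^{n\times D}$ by the sketch $B=\frac1{\sqrt k}AR$, where $R\in\mathbb R^{D\times k}$ has i.i.d. $N(0,1)$ entries. Let $u_i^T$ and $v_i^T$ be the rows of $A$ and $B$. The margin-free estimator of $d_{ij}=\|u_i-u_j\|^2$ satisfies

$$\mathrm E\,\|v_i-v_j\|^2=d_{ij},\qquad \mathrm{Var}\,\|v_i-v_j\|^2=\frac{2d_{ij}^2}{k}.\tag{1}$$

Li, Hastie and Church [3] also store the norms $\|u_i\|^2$ and use maximum likelihood. For two vectors of equal length and cosine $c$, their asymptotic variance is the variance in (1) multiplied by

$$\frac{(1+c)^2}{2(1+c^2)}.\tag{2}$$

This ratio is $1/2$ at $c=0$ and tends to $1$ as $c\to1$. Hence the norms give no uniform improvement over all pairs, which is what a Johnson–Lindenstrauss (JL) bound requires.

For a single tight cluster, one could store distances to the center instead. General data may have overlapping clusters at many scales, or no clusters at all. Is there always a short list of margins that helps every pair, and by how much?

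### 1.1 Our Results

Let $V(n,m)$ be the smallest variance ratio that $nm$ margins can guarantee for all pairs, on the worst set of $n$ points. Section 2 gives the definition. As $m$ grows, we find two plateaus.

| Margins per point, $m$ | $V(n,m)$ as $n\to\infty$ |
|---|---|
| from $(\log n)^{\omega(1)}$ to $\exp((\log n)^{o(1)})$ | $2/3+o(1)$ |
| $o\big(2^{\sqrt{\log_2 n}}\big)$ | at least $9/16-o(1)$ |
| from $\exp\big(\omega(\sqrt{\log n\log\log n})\big)$ to $o(n)$ | $1/2+o(1)$ |

The upper bounds store only exact distances between selected pairs of data points. The lower bounds allow arbitrary margins and apply to all unbiased estimators. The hard data sets come from Reed–Muller codes.

We also obtain tail bounds. Fix $\delta>0$ and let $n$ be large. For $\epsilon\le n^{-\delta}$, polylogarithmically many margins per point lower the classical count of about $8\epsilon^{-2}\log n$ projections to $(16/3+O(\delta))\epsilon^{-2}\log n$, on every data set.

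## 2 Random Projections Using General Margins

The points $u_i$ are distinct, and $D$ is arbitrary. Matrices carry the Frobenius inner product and norm. For convenience, let

$$\Delta_{ij}=(u_i-u_j)(u_i-u_j)^T,\qquad M_{ij}=\Delta_{ij}/d_{ij},\qquad a\circ b=ab^T+ba^T.$$

Note that $\|M_{ij}\|=1$.

A *margin* is a number $\mathrm{tr}(QAA^T)$, where $Q$ is a specified symmetric matrix. Squared norms, squared distances and dot products between linear combinations of data points are all margins. Given margins $Q_1,Q_2,\dots$, let $\mathcal L$ be the span of the matrices $A^TQ_lA$. The *variance ratio* of a pair is

$$\rho_{ij}=\mathrm{dist}(M_{ij},\mathcal L)^2 .$$

The following standard calculation, given in Appendix A, explains the name.

**Lemma 1.** *Suppose an estimator of $d_{ij}$ from $B$ is unbiased for all data matrices having the given margins. Then its variance at $A$ is at least $\rho_{ij}\cdot 2d_{ij}^2/k$. Equality holds at $A$ for the control variate estimator*

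$$\|v_i-v_j\|^2-\sum_l c_l\big(\mathrm{tr}(Q_lBB^T)-\mathrm{tr}(Q_lAA^T)\big)\tag{3}$$

*with suitable constants $c_l$.*

With the two norms as margins, this is the asymptotic variance found in [3]. The best constants $c_l$ depend on $A$, and Section 4 estimates them from the sketch.

We define $V(n,m)$ as the supremum, over sets of $n$ points, of the infimum of $\max_{i\ne j}\rho_{ij}$ over all choices of at most $nm$ margins. Our upper bounds are proved in Appendix B.

**Theorem 1.** *For every $0<\delta<1/6$ there is a constant $C$ such that the following holds for $n\ge C$. Take either*

*(a) $\beta=2/3$, $\;m=(\log n)^C$, $\;s=Cn^\delta$; or*

*(b) $\beta=1/2$, $\;m=s=\exp\big(C\sqrt{\log n\log\log n}\big)$.*

*Every set of $n$ points has a set $S$ of at most $nm$ pairs whose squared distances, used as margins, give $\rho_{ij}\le\beta+\delta$ for all $i\ne j$. For each pair, some $s$ or fewer of these margins already give this bound.*

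The two constants have a simple origin. We cover the pairs by overlapping groups. Within a group, after removing a principal subspace $U$, the two endpoints of a typical pair have nearly orthogonal residuals $z_i,z_j$. Write $u_i-u_j=w+z_i-z_j$ with $w\in U$. Then

$$\Delta_{ij}=ww^T+\big(z_iz_i^T+z_jz_j^T\big)+w\circ(z_i-z_j)-z_i\circ z_j.\tag{4}$$

Removing the first term costs at most $(\dim U)^2$ margins, shared by the whole group. Removing the second costs one norm per point. What remains has at most about $2/3$ of the squared norm of $\Delta_{ij}$. Removing the third term as well leaves at most about $1/2$, but this costs $\dim U$ margins *per point*.

If the limit $s$ is not needed, a greedy rule finds suitable margins in polynomial time: while some pair has ratio above $\beta+2\delta$, store its distance. To bound the number of steps, let $\Pi$ project onto the space $\mathcal L$ of Theorem 1. Each step produces a unit Gram–Schmidt vector $q$ with

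$$\sqrt{\beta+2\delta}<\langle q,M_{ij}\rangle\le\|\Pi q\|+\sqrt{\beta+\delta}.$$

These vectors are orthonormal and satisfy $\|\Pi q\|\ge\delta/2$. So there are at most $4nm/\delta^2$ steps.

## 3 Some Lower Bounds

One family of examples gives all our lower bounds. The next theorem is proved in Appendix C.

**Theorem 2.** *For an integer $r\ge1$, let $q=1-2^{-r}$ and $\omega_r=2q^2/(4q-1)$. If $n\ge2^{(r+1)^r}$, then*

$$V(n,m)\ \ge\ \omega_r-C_0\sqrt{m\,2^{-(\log_2n)^{1/r}}},$$

*where $C_0$ is an absolute constant.*

The first values are $\omega_1=1/2$, $\omega_2=9/16$ and $\omega_3=49/80$, and $\omega_r\to2/3$.

The table in Section 1.1 follows from Theorems 1 and 2. If $m=\exp((\log n)^{o(1)})$, the error term vanishes for every fixed $r$, which gives the first row. The other two rows use $r=2$ and $r=1$.

In particular, fix $0<\delta<1/16$. For large $n$, the least $m$ with $V(n,m)\le1/2+\delta$ satisfies

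$$c\,2^{\sqrt{\log_2n}}\ \le\ m\ \le\ \exp\big(C\sqrt{\log n\log\log n}\big),\tag{5}$$

where $c,C>0$ depend only on $\delta$.

## 4 Finite Samples and Tail Bounds

A limit $k\to\infty$ with $n$ fixed would say little about dimension reduction. Since each pair needs only $s$ margins, the coefficients in (3) can be learned from a much smaller sketch.

We set aside a small fraction of the columns of $B$ as a pilot sample. For each pair, the pilot selects at most $s$ margins and their coefficients by least squares. We then evaluate (3) on the other columns and call the result $\hat d_{ij}$. Appendix D gives the details and proves the following.

**Theorem 3.** *In either case of Theorem 1, there are $C',c>0$, depending only on $\delta$, such that the following holds for $k\ge C's\log n$. The estimators $\hat d_{ij}$ use only $B$, the set $S$ and the stored distances. With probability at least $1-1/n$ over the pilot, all pairs satisfy*

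$$\mathrm E(\hat d_{ij}\mid\text{pilot})=d_{ij},\qquad \mathrm{Var}(\hat d_{ij}\mid\text{pilot})\le(\beta+2\delta)\frac{2d_{ij}^2}{k}.$$

*Moreover, with probability at least $1-2n^{-c}$,*

$$\max_{i\ne j}\frac{|\hat d_{ij}-d_{ij}|}{d_{ij}}\le\sqrt{\frac{8(\beta+2\delta)\log n}{k}} .$$

Thus, for large $n$, relative error $\epsilon$ is achieved with

- $k=\lceil(16/3+16\delta)\epsilon^{-2}\log n\rceil$ in case (a), provided $\epsilon\le n^{-\delta}$;
- $k=\lceil(4+16\delta)\epsilon^{-2}\log n\rceil$ in case (b), provided $\epsilon\le1/s$.

In both ranges $m=o(k)$, so the margins are a vanishing fraction of the stored numbers. They do not depend on $R$, and can be reused with fresh projections.

## 5 Related Work on Random Projections

Kang and Hooker [4] used marginal norms as control variates. Later work stores dot products with extra vectors [5] and applies similar corrections to hashing algorithms [6]. The gain for a pair depends on its position relative to the stored vectors. We know of no published bounds on the number of margins needed to improve all pairs of an arbitrary data set.

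The constant $8$ in the JL bound appears in [2]. Burr, Gao and Knoll [7] showed that the single-vector bound behind it is asymptotically optimal for data-independent linear maps. The order of the JL dimension is settled [8, 9, 10], and Indyk and Wagner [11] determined the order of the number of bits needed to store all distances approximately. Those results on orders of magnitude leave the constants studied here open.

Our proofs borrow several ideas. Passing to a subgraph that maximizes a normalized degree is a method from extremal graph theory [12, 13]. The link between small-set expansion and few large eigenvalues is due to Arora, Barak and Steurer [14], and our iteration follows the spectral profile method [15]. Lemma 3 is a form of adaptive column selection [16]. The graph in Theorem 2 is the "short code" graph of Barak et al. [17]. We add a private coordinate to each vertex, which prevents different points from sharing the margins for the third term of (4).

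## 6 Conclusion

Well-chosen margins improve Gaussian random projections for every pair of every data set. In the worst case, polylogarithmically many per point remove nearly one third of the variance. Removing nearly one half takes $\exp((\log n)^{1/2+o(1)})$ per point.

Several questions remain open. The exponents in (5) differ by a factor of order $\sqrt{\log\log n}$. We have not determined $V(n,m)$ between the plateaus, or whether a constant number of margins per point reaches $2/3+\delta$. Finally, our results concern accuracy and storage. Choosing $S$ uses the exact geometry of the data, and the estimator of Section 4 searches over subsets.

## A Proof of Lemma 1

For a symmetric matrix $N$, the variable $\frac1k\mathrm{tr}(R^TNR)$ has mean $\mathrm{tr}\,N$ and variance $2\|N\|^2/k$. The error of (3) is this variable minus its mean, with $N=\Delta_{ij}-\sum_lc_lA^TQ_lA$. Choose the $c_l$ so that $N\perp\mathcal L$. Then $\|N\|^2=\rho_{ij}d_{ij}^2$, which gives the equality.

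For the lower bound, keep this $N$ and let $A_t=A(I+tN)^{1/2}$ for small $t$. The margins of $A_t$ do not depend on $t$, while its squared distance is $d_{ij}+t\|N\|^2$. The sketch of $A_t$ is a fixed function of $k$ independent $N(0,I+tN)$ vectors. Their Fisher information at $t=0$ is $k\|N\|^2/2$. The Cramér–Rao inequality gives variance at least $2\|N\|^2/k$. ∎

## B Proof of Theorem 1

Let $\alpha\le1/4$ be a power of two, chosen small in terms of $\delta$, and put $\gamma=\delta\alpha^2/2$. Constants in $O(\cdot)$ are absolute. The letter $C$ denotes constants depending only on $\delta$. Define

$$\psi(\nu)=(\log\nu)^K\ \text{ in case (a)},\qquad \psi(\nu)=\nu^\eta,\quad \eta=\sqrt{\frac{\log\log n}{\log n}}\ \text{ in case (b)}.$$

Here $K$ is a constant large enough that $3\sqrt{2(1-\gamma/2)^K}\le\alpha^{4/\gamma}$.

The *score* of a graph with $\nu$ vertices and at least one edge is its average degree divided by $\psi(\nu)$. We call the graph *maximal* if no subgraph has a higher score.

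### B.1 Nearly Orthogonal Residuals

**Lemma 2.** *Let $H$ be a maximal graph on $\nu\le n$ points $u_x$, with all edge lengths at most $1$. There is a subspace $U$ such that the components $z_x$ of $u_x$ orthogonal to $U$ satisfy $|\langle z_x,z_y\rangle|\le4\alpha$ on at least half of the edges. Its dimension is at most $C\nu^\gamma$ in case (a), and at most $\exp(C\sqrt{\log n\log\log n})$ in case (b).*

*Proof.* Let $P$ be the random walk operator of $H$, and let $\pi$ be the probability measure proportional to degree. Functions on the vertices carry the $L^2(\pi)$ norm. Below, $(x,y)$ is a uniformly random directed edge.

*Small sets expand.* Let $\bar d$ be the average degree. Every degree is at least $\bar d/2$, since otherwise deleting a vertex would raise the score. Hence each vertex set $X$ has $|X|\le2\pi(X)\nu$. If $X$ spans an edge, maximality gives

$$\Pr(x,y\in X)\le\frac{|X|}{\nu}\cdot\frac{\psi(|X|)}{\psi(\nu)}\le2\pi(X)\frac{\psi(|X|)}{\psi(\nu)}.\tag{6}$$

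*Traces decay.* Suppose $\Pr(x,y\in X)\le\phi\,\pi(X)$ whenever $\pi(X)\le\mu$. For a function $g\ge0$, put $\tau=\mathrm Eg/\mu$ and $g_1=(g-\tau)_+$. The support of $g_1$ has measure at most $\mu$. Integrating over level sets gives

$$\mathrm E\min\big(g_1(x)^2,g_1(y)^2\big)\le\phi\|g_1\|^2 .$$

The corresponding maximum has mean at most $2\|g_1\|^2$. By Cauchy–Schwarz, $\langle g_1,Pg_1\rangle\le\sqrt{2\phi}\,\|g_1\|^2$. Since $0\le g-g_1\le\tau$,

$$\langle g,Pg\rangle\le\sqrt{2\phi}\,\|g\|^2+2(\mathrm Eg)^2/\mu .$$

Take $g=f+Pf$, where $f\ge0$ and $\mathrm Ef=1$. Then $\langle g,Pg\rangle\ge2\|Pf\|^2$ and $\|g\|\le2\|f\|$, so

$$\|Pf\|^2\le3\sqrt\phi\,\|f\|^2+4/\mu.$$

Apply this to $f=P^j1_x/\pi(x)$ and average over $x\sim\pi$. The traces $Y_j=\mathrm{tr}\,P^{2j}\ge1$ then satisfy

$$Y_0=\nu,\qquad Y_{j+1}\le3\sqrt\phi\,Y_j+4/\mu.\tag{7}$$

In case (a), (6) allows $\mu=\nu^{-\gamma/2}/2$ and $\phi=2(1-\gamma/2)^K$. Thus $Y_j\le\alpha^{4j/\gamma}\nu+16\nu^{\gamma/2}$. For $j=\lceil\gamma\log\nu/(4\log(1/\alpha))\rceil$ we get

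$$Y_j\alpha^{-2j}\le17\alpha^{-2}\nu^\gamma.$$

In case (b), (6) allows $\mu=Y_j^{-1/2}$ and $\phi=4\mu^\eta$ at step $j$. Thus $Y_{j+1}\le10Y_j^{1-\eta/4}$, and so $\log Y_j\le e^{-\eta j/4}\log n+10/\eta$. For $j=\lceil4\eta^{-1}\log\log n\rceil$ we get

$$Y_j\alpha^{-2j}\le\exp\big(C\sqrt{\log n\log\log n}\big).$$

In either case, set $r=\lceil Y_j\alpha^{-2j}\rceil$ for the chosen $j$.

*Principal components.* Give the edges arbitrary signs $\sigma_{xy}=\sigma_{yx}$, and let $P_\sigma$ be the signed walk operator. It is self-adjoint with norm at most $1$. Expanding the trace over closed walks shows that $\mathrm{tr}\,P_\sigma^{2j}\le Y_j$. So at most $r$ eigenvalues of $P_\sigma$ exceed $\alpha$.

Let $a_x$ be any vectors, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathrm E\,a_xa_x^T$, padded with zeros. The trace inequality for symmetric matrices gives

$$\mathrm E\,\sigma_{xy}\langle a_x,a_y\rangle\le\sum_{l\le r}\lambda_l+\alpha\sum_{l>r}\lambda_l.\tag{8}$$

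First take $a_x=u_x$ and $\sigma=1$. Then

$$1\ge\mathrm E\|u_x-u_y\|^2\ge2(1-\alpha)\sum_{l>r}\lambda_l ,$$

so $\sum_{l>r}\lambda_l\le1$. Let $U$ be spanned by the leading $r+r/\alpha$ eigenvectors of $\mathrm E\,u_xu_x^T$, or let it be the whole space if there are fewer. Then $\mathrm E\,z_xz_x^T$ has trace at most $1$ and all eigenvalues at most $\alpha/r$.

Now take $a_x=z_x$ in (8), with $\sigma_{xy}$ the sign of $\langle z_x,z_y\rangle$. This gives $\mathrm E|\langle z_x,z_y\rangle|\le2\alpha$. Markov's inequality finishes the proof. ∎

### B.2 Using Stored Distances as Margins

The first three terms of (4) need not be combinations of a few matrices $M_e$. The next lemma shows that stored distances nevertheless do almost as well.

**Lemma 3.** *Let each edge $e$ of a graph on $\nu$ vertices carry a matrix $M_e$ of norm $1$. Let $\mathcal L_0$ be a space of matrices of dimension at most $\ell_0$. For each vertex $x$, let $\mathcal L_x$ be one of dimension at most $\ell_1$. There are edge sets $S$ and $S_e\subseteq S$ with*

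$$|S|\le\alpha^{-4}(\ell_0+\nu\ell_1),\qquad |S_e|\le\big(1+(\ell_0+2\ell_1)/\alpha^2\big)^{1/\alpha^2},$$

*and with the following property. Suppose $e=\{x,y\}$ and $M_e=L_0+L_x+L_y+N$, where $L_g\in\mathcal L_g$ and $\|L_g\|\le3$ for $g=0,x,y$. Then*

$$\mathrm{dist}\big(M_e,\ \mathrm{span}\{M_f:f\in S_e\}\big)\le\|N\|+\sqrt{18\alpha}.$$

*Proof.* Group $0$ consists of all edges, and group $x$ consists of the edges at $x$. Start with every $S_e$ empty and run $\alpha^{-2}$ rounds. At the start of a round, let $q_e$ be the component of $M_e$ orthogonal to $\mathrm{span}\{M_f:f\in S_e\}$.

For each group $g$, build a list $T_g$, starting from the empty list. For an edge $e$ of the group, consider the component of $q_e$ orthogonal to $\{q_f:f\in T_g\}$. If its projection on $\mathcal L_g$ has norm above $\alpha$, append $e$. Repeat until no such edge remains. The selected components are mutually orthogonal and have norm at most $1$. Hence $|T_g|\le\alpha^{-2}\dim\mathcal L_g$.

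Then, simultaneously for all $e=\{x,y\}$, add to $S_e$ the sets $\{f\}\cup S_f$ for $f\in T_0\cup T_x\cup T_y$. Let $S$ be the union of all lists from all rounds. Both size bounds follow by induction.

Fix $e=\{x,y\}$. In some round $\|q_e\|^2$ falls by at most $\alpha^2$. In that round, let $p_g$ be the projection of $q_e$ on $\mathrm{span}\{q_f:f\in T_g\}$, for $g=0,x,y$. The enlarged span contains $M_e-q_e+p_g$, so the fall is at least $\|p_g\|^2$. Hence $\|p_g\|\le\alpha$.

By the stopping rule, $q_e-p_g$ has projection at most $\alpha$ on $\mathcal L_g$. So $q_e$ has projection at most $2\alpha$ on each of the three spaces, and

$$\|q_e\|^2=\langle q_e,M_e\rangle\le18\alpha+\|N\|\,\|q_e\|.$$

This gives the bound, and later rounds cannot increase $\|q_e\|$. ∎

### B.3 One Maximal Graph

Let $H$ be maximal, with edge lengths in $[1/6,1]$. Apply Lemma 2, and call an edge $\{x,y\}$ *good* if $c=\langle z_x,z_y\rangle$ satisfies $|c|\le4\alpha$. For a good edge, use (4) and put $t=\|z_x-z_y\|^2$ and $d=\|w\|^2+t\in[1/36,1]$. Since $\|z_x\|^2+\|z_y\|^2=t+2c$,

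$$\|z_x\circ z_y\|^2=2\|z_x\|^2\|z_y\|^2+2c^2\le t^2/2+O(\alpha).$$

The matrix $w\circ(z_x-z_y)$ is orthogonal to $z_x\circ z_y$ and has squared norm $2\|w\|^2t$.

Let $\mathcal L_0$ consist of the symmetric matrices supported on $U$.

In case (a), let $\mathcal L_x$ be spanned by $z_xz_x^T$. Take $N$ to be the last two terms of (4), divided by $d$. Then

$$d^2\|N\|^2\le2\|w\|^2t+\frac{t^2}2+O(\alpha)=\frac23d^2-\frac16\big(2\|w\|^2-t\big)^2+O(\alpha).$$

In case (b), enlarge $\mathcal L_x$ by all matrices $a\circ z_x$ with $a\in U$, and take $N=-z_x\circ z_y/d$.

In both cases $\|N\|^2\le\beta+O(\alpha)$. The remaining parts $L_0,L_x,L_y$ have norm at most $1+\sqrt2+O(\alpha)\le3$. Lemma 3 therefore gives every good edge a ratio of at most $\beta+O(\sqrt\alpha)$.

In case (a), $\ell_0\le C\nu^{2\gamma}\le C\nu$ and $\ell_1=1$. So we store at most $C\nu$ distances, and each good edge uses at most $Cn^{2\gamma/\alpha^2}=Cn^\delta$ of them. In case (b), the number stored per vertex and the number used per edge are both at most $\exp(C\sqrt{\log n\log\log n})$.

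### B.4 Covering All Pairs

Let $p(h)$ be the largest size of a subset of the data with all pairwise distances above $h$. For each $h\in2^{\mathbb Z}$, choose such a subset $X_h$ for the distance $\alpha h$, so that $|X_h|=p(\alpha h)$. Every data point has a representative in $X_h$ within distance $\alpha h$. Let $G_h$ join the points of $X_h$ whose distance lies in $[h/2,3h]$. Delete its isolated vertices, and let $n_h$ be the number of vertices left.

If $h<\|u_i-u_j\|\le2h$, the representatives of $u_i$ and $u_j$ form an edge $e$ of $G_h$ with $\|M_{ij}-M_e\|=O(\alpha)$. It therefore suffices to handle the edges of the graphs $G_h$.

We first bound $\sum_hn_h$. Take $p(8h)$ data points at mutual distances above $8h$, and let $Z\subseteq X_h$ be their representatives. These are more than $7h$ apart. So the non-isolated points of $Z$ have distinct neighbors in $X_h\setminus Z$. Hence

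$$n_h\le2|X_h\setminus Z|=2\big(p(\alpha h)-p(8h)\big).$$

The sum over $h$ telescopes, giving

$$\sum_hn_h\le2n\log_2(8/\alpha).\tag{9}$$

Now fix $h$, and let $F$ initially be the edge set of $G_h$. While $F$ is nonempty, choose a subgraph $H$ with edges in $F$ and the highest score. It is maximal. Rescale by $1/(3h)$, store the distances supplied by Section B.3, and delete the good edges of $H$ from $F$.

Suppose $H$ has $\nu$ vertices and $e(H)$ edges. Comparing its score with that of the whole remaining graph gives

$$\nu\le n_h\,\frac{\psi(n)}{\psi(2)}\cdot\frac{e(H)}{|F|}.$$

Each step deletes at least $e(H)/2$ edges. By comparison with the harmonic series, the fractions $e(H)/|F|$ sum to $O(\log n)$. By (9), the chosen graphs have at most $Cn\psi(n)\log n$ vertices in total.

Multiplying by the cost per vertex from Section B.3 gives $|S|\le nm$. Every pair has ratio at most $\beta+O(\sqrt\alpha)$, using at most $s$ margins. Taking $\alpha$ small enough completes the proof of Theorem 1. ∎

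## C Proof of Theorem 2

*The data.* Put $b=\lfloor(\log_2n)^{1/r}\rfloor-1\ge r$, $\;p=2^{-r}=1-q$ and $t=2q/(4q-1)\in(0,1]$. Let $\mathcal F$ be the set of polynomial functions $\mathbb F_2^b\to\mathbb F_2$ of degree at most $r$. Then $|\mathcal F|\le2^{(b+1)^r}\le n$. For $f\in\mathcal F$, let $\chi_f\in\mathbb R^{2^b}$ be the unit vector with entries $2^{-b/2}(-1)^{f(z)}$.

Take $\lfloor n/|\mathcal F|\rfloor$ copies of $\mathcal F$. This gives $n'\ge n/2$ indices $x$, each carrying a polynomial $f_x$. Let the vectors $e_x$ be orthonormal and orthogonal to $\mathbb R^{2^b}$, and define

$$u_x=\sqrt{\frac{1-t}{4p}}\ \chi_{f_x}+\sqrt{\frac t2}\ e_x .$$

Add $n-n'$ further distinct points arbitrarily.

*A random pair.* Choose $x$ uniformly. Independently, choose a uniform affine subspace $W\subset\mathbb F_2^b$ of codimension $r$. Its indicator $1_W$ has degree $r$. Let $y$ be the index in the same copy with $f_y=f_x+1_W$. Then $(y,W)$ has the same distribution as $(x,W)$.

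Using entrywise products, put

$$\xi_x=\chi_{f_x}1_W/\sqrt p,\qquad \zeta_x=\chi_{f_x}(1_W-p)/\sqrt p,$$

and define $\xi_y,\zeta_y$ in the same way. We have $\xi_y=-\xi_x$, $\;\|\xi_x\|=1$ and $\langle\zeta_x,\xi_x\rangle=\|\zeta_x\|^2=q$. Also,

$$u_x-u_y=\sqrt{1-t}\ \xi_x+\sqrt{t/2}\ (e_x-e_y)$$

is a unit vector. Consider the test matrix

$$T=\sqrt{\frac{t(1-t)}2}\,\big(\zeta_x\circ e_x+\zeta_y\circ e_y\big)-\frac t2\,e_x\circ e_y .$$

Direct expansion gives

$$\langle T,M_{xy}\rangle=\|T\|^2=2qt(1-t)+t^2/2=\omega_r.\tag{10}$$

*No small space captures $T$.* The affine group is doubly transitive on $\mathbb F_2^b$, and $|W|$ is constant. So the covariance matrix of $1_W$ has only the eigenvalues $0$ and $pq\,2^b/(2^b-1)\le2p$. It follows that $\mathrm E(\zeta_x\zeta_x^T\mid x)\preceq2^{1-b}I$. For any symmetric $Y$ with $\|Y\|=1$,

$$\mathrm E\langle\zeta_x\circ e_x,Y\rangle^2=4\,\mathrm E\big(\zeta_x^TYe_x\big)^2\le\frac{8}{2^bn'}.$$

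The same bound holds with $y$ in place of $x$. There are at least $2^{r+r(b-r)}\ge2^b$ choices of $W$, and they give different $y$. Hence

$$\mathrm E\langle e_x\circ e_y,Y\rangle^2\le\frac4{2^bn'}.$$

Altogether, $\mathrm E\langle T,Y\rangle^2=O(2^{-b}/n)$.

Let $\mathcal L$ be any space of symmetric matrices of dimension at most $nm$, with orthogonal projection $\Pi$. Summing over an orthonormal basis of $\mathcal L$ gives $\mathrm E\|\Pi T\|^2=O(m2^{-b})$. By (10),

$$\omega_r\le\|\Pi T\|+\sqrt{\omega_r}\ \mathrm{dist}(M_{xy},\mathcal L).$$

So some pair has $\rho_{xy}\ge\omega_r-O(\sqrt{m2^{-b}})$. Since $2^b\ge\frac14\,2^{(\log_2n)^{1/r}}$, Theorem 2 follows. ∎

## D Proof of Theorem 3

Let $\alpha>0$ be small in terms of $\delta$. Split $R=(R_0,R_1)$ into $k_0=\lceil\alpha k\rceil$ pilot columns and $k_1=k-k_0$ other columns. For a pair $(i,j)$ and coefficients $c=(c_e)_{e\in S}$, write

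$$N(c)=\Delta_{ij}-\sum_{e\in S}c_e\Delta_e .$$

The matrix $R_0^TN(c)R_0$ can be computed from $B$. Let $\hat c$ minimize its norm among vectors with at most $s$ nonzero entries. Let $\tilde d$ denote the margin-free estimates formed from the other $k_1$ columns, and set

$$\hat d_{ij}=\tilde d_{ij}-\sum_{e\in S}\hat c_e\,(\tilde d_e-d_e).$$

For $\ell\le k_0$, all singular values of a standard Gaussian $k_0\times\ell$ matrix lie within $\sqrt\ell+\tau$ of $\sqrt{k_0}$, except with probability at most $2e^{-\tau^2/2}$ [18]. Apply this to each subspace spanned by at most $s+1$ differences of data points. There are at most $n^{2(s+1)}$ such subspaces. If $k\ge C's\log n$, then with probability at least $1-1/n$ the map $R_0^T/\sqrt{k_0}$ preserves lengths on all of them within a factor $1\pm\alpha$.

On this event, $\|R_0^TN(c)R_0\|/k_0$ lies between $(1-\alpha)^2\|N(c)\|$ and $(1+\alpha)^2\|N(c)\|$, for every pair and every admissible $c$. Theorem 1 then shows that $N=N(\hat c)$ satisfies

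$$\|N\|^2\le(\beta+\delta+O(\alpha))\,d_{ij}^2 .$$

Condition on the pilot. The error $\hat d_{ij}-d_{ij}$ equals $\frac1{k_1}\mathrm{tr}(R_1^TNR_1)-\mathrm{tr}\,N$. It has mean zero and variance $2\|N\|^2/k_1$, which proves the first claim.

For $g\sim N(0,1)$ and $|\lambda|<1/2$, we have $\log\mathrm Ee^{\lambda(g^2-1)}\le\lambda^2/(1-2|\lambda|)$. Diagonalizing $N$ and applying the Chernoff inequality gives

$$\Pr\Big(|\hat d_{ij}-d_{ij}|>2\|N\|\big(\sqrt{\tau/k_1}+\tau/k_1\big)\ \Big|\ \text{pilot}\Big)\le2e^{-\tau}.$$

Take $\tau=(2+\alpha)\log n$ and sum over the pairs. The total failure probability is at most $n^{-1}+n^{-\alpha}$. For large $C'$ we have $\tau/k_1\le\alpha^2$, so the threshold is at most

$$d_{ij}\sqrt{8(\beta+\delta+O(\alpha))\log n/k}.$$

This proves Theorem 3. ∎

## References

1. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
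2. S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 2003.
3. P. Li, T. Hastie and K. Church. Improving random projections using marginal information. *COLT*, 2006.
4. K. Kang and G. Hooker. Random projections with control variates. *ICPRAM*, 2017.
5. Y. Li, Z. Kuang, J. Y. Li and K. Kang. Improving random projections with extra vectors to approximate inner products. *IEEE Access* 8, 2020.
6. K. Kang, S. Kushnarev, W. P. Wong, R. Pratap, H. Yeo and Y. Chen. Improving hashing algorithms for similarity search via MLE and the control variates trick. *ACML*, 2021.
7. M. Burr, S. Gao and F. Knoll. Optimal bounds for Johnson–Lindenstrauss transformations. arXiv:1803.05350.
8. K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
9. N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
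10. V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.
11. P. Indyk and T. Wagner. Optimal (Euclidean) metric compression. arXiv:2110.03152.
12. J. Komlós and E. Szemerédi. Topological cliques in graphs. *Combin. Probab. Comput.* 3, 1994.
13. I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*, 2024.
14. S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
15. S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11, 2006.
16. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
17. B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer. Making the long code shorter. *FOCS*, 2012.
18. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001, Theorem II.13.
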